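\documentclass[onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\CR}{\mathbf{CR}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bR}{\mathbf R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Competitive Capacity Without a Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider communication without feedback over an unknown member of a finite family of discrete memoryless channels. A rateless code for this task fixes either the message length or the blocklength, and lets the other adapt to the channel. We ask what can be achieved when neither is fixed. An infinite message is encoded once, and at every late time $n$ the decoder must reliably recover its first $R_sn$ bits, where $s$ is the channel in use. We show that every rate vector achievable with a known blocklength remains achievable after division by $e$, and that no smaller constant works for all families. For two channels the sharp constant is $4/3$. We also give single-letter characterizations of the whole rate region, and hence of the optimal competitive ratio, for two arbitrary channels and for any number of channels ordered by degradation. The optimal codes superimpose layers that move through the message at different speeds. Examples show that the competitive ratio can approach $1/e$ for families in which both of the usual rateless models lose nothing.
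\end{abstract}

\section{Introduction}
When the channel is known only to belong to a family $\{W_s\}$, a code of fixed rate must be designed for the worst member. Rateless codes avoid this by letting the rate depend on the channel in use. Langberg and Sabag \cite{LS} evaluate such a code by its \emph{competitive ratio}, the fraction of capacity that it attains on every channel of the family at once.

Their Appendix A compares two meanings of ``rateless''. In one, the message has $k$ bits and a better channel delivers them sooner. In the other, the transmission has $n$ symbols and a better channel delivers a longer prefix of the message. They show that the rate region of the first model contains that of the second, and can be strictly larger. Both models give the encoder a \emph{horizon}, $k$ or $n$, and good codes depend on it. The codes of \cite{LS} change their input distribution at times proportional to $k$. Codes for the second model cut the message into pieces of lengths proportional to $n$.

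In this work we ask whether one code can be rateless in both senses. A transmitter broadcasts a long ordered stream, knowing neither how good a listener's channel is nor how much of the stream the listener wants. Whenever the listener stops, it should hold a prefix whose length is proportional to the listening time. The difficulty is that listeners with different channels are, at any given moment, waiting for different parts of the message, and these parts drift apart.

\subsection{Our results and related work}
We call such codes \emph{horizon-free}. All results concern finite families of discrete memoryless channels without feedback.

Theorem~\ref{th:price} determines the worst-case cost of removing the horizon. Any fixed-blocklength scheme can be converted into a deterministic horizon-free code that keeps a fraction $1/e$ of every rate. The constant is optimal, even among families whose competitive ratio is $1$ in both earlier models. For two channels the optimal fraction is $3/4$.

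Theorems~\ref{th:deg} and~\ref{th:two} give the horizon-free region in single-letter form for degraded families and for arbitrary pairs. The expressions are nonlinear in the rates, because the ratios between the rates determine how much a slow receiver gains from signals aimed at a fast one. From these expressions we identify the degraded pairs for which the horizon has no value (Corollary~\ref{cor:free}). We also give a sharp comparison with the fixed-message-length model (Proposition~\ref{prop:gamma}).

\subsubsection{Related work}
The fixed-message-length model is the static broadcasting problem of Shulman and Feder \cite{SF,Shulman}. It is extended to networks in \cite{LE} and analyzed competitively in \cite{LS,LSavc}. The fixed-blocklength model is broadcasting with degraded message sets. Its region was found for degraded channels in \cite{Cover,Bergmans,Gallager} and for two arbitrary channels by K\"orner and Marton \cite{KM}. Its erasure version is priority encoding transmission \cite{PET}. Verd\'u and Shamai \cite{VS} study both models with a random channel state. In these problems each receiver has finitely many deadlines, all known to the encoder. We are not aware of an earlier capacity theorem in which every receiver has a deadline at every time scale.

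Horizon-free schemes do appear in work on unknown channels \emph{with feedback} \cite{ShF,LF}. There the transmitter learns what has been delivered, and the horizon can be removed with no asymptotic loss. Harmonic broadcasting \cite{JT,ES} delivers an ordered stream without feedback, but to receivers that differ in their starting times and not in their channels. The constants $4$ and $e$ are familiar from deterministic and randomized doubling in online algorithms \cite{CKNY}. Our converse borrows from that literature the idea of averaging uniformly over logarithmic scales.

The coding tools are superposition \cite{Cover} and joint decoding of one message from several independently encoded blocks, as in \cite{Tuncel}. Layering is also used in the fixed-message-length codes of \cite{ETW}. Our auxiliary variables adapt those of Gallager \cite{Gallager}, and the additive term in the two-channel proof follows the entropy characterization technique of \cite{CK}. The new elements are the moving layers and the matching converse across time scales.

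\section{Model: Rateless codes without a horizon}
Let $W_1,\dots,W_K$ be distinct memoryless channels from a finite alphabet $\cX$ to a finite alphabet $\cY$, with capacities $C_s>0$. We write $Y_s$ for the output of $W_s$. The message $B=(B_1,B_2,\dots)$ consists of independent uniform bits. For real $x\ge0$, $B^x$ denotes its first $\lfloor x\rfloor$ bits. Information is measured in bits, and $\sigma_N=\sum_{t=1}^N1/t$. Auxiliary variables are always conditionally independent of the channel outputs given the input.

\subsection{Code}
A horizon-free code consists of a measurable encoder and a sequence of decoders,
\begin{align*}
E:\{0,1\}^\infty\to\cX^\infty,\qquad D_n:\cY^n\to\{0,1\}^\infty,\quad n=1,2,\dots,
\end{align*}
none of which depends on $s$.

\begin{definition}
The code achieves $\bR=(R_1,\dots,R_K)$ if, for every $s$,
\begin{align}\label{eq:def}
\lim_{n\to\infty}\Pr\big(D_n(Y_s^n)\text{ begins with }B^{R_sn}\big)=1.
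\end{align}
The region $\cR^\circ$ is the set of $\bR\in(0,\infty)^K$ such that $\theta\bR$ is achievable for every $\theta\in(0,1)$.
\end{definition}

The two models of \cite[Appendix A]{LS} are relaxations of this one. If the code in \eqref{eq:def} may depend on $n$, we obtain the fixed-blocklength region $\cR^\infty$. If it may depend on $k$, and $B^k$ must be recovered at time $\lceil k/R_s\rceil$ with error vanishing as $k\to\infty$, we obtain the fixed-message-length region $\cR$. Thus
\begin{align*}
\cR^\circ\subseteq\cR^\infty\subseteq\cR,
\end{align*}
where the first inclusion is immediate and the second is from \cite{LS}.

\begin{definition}
The horizon-free competitive capacity is
\begin{align*}
\CR^\circ=\sup_{\bR\in\cR^\circ}\ \min_s\frac{R_s}{C_s}.
\end{align*}
The ratios $\CR^\infty$ and $\CR$ are defined in the same way from $\cR^\infty$ and $\cR$.
\end{definition}
Note that $\CR$ is defined here through deadlines, as in \cite{SF} and \cite[Appendix A]{LS}, and not through the expected stopping times of \cite[Section II]{LS}.

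\section{Main results}
We begin with the coding scheme, since it explains the form of all the expressions that follow.

\subsection{Two lower bounds}
The obvious way to remove the horizon is to run fixed-blocklength codes of lengths $\lambda,\lambda^2,\dots$ in succession, each starting again from the first message bit. Just before a block ends, the last complete block occupies about a fraction $(\lambda-1)/\lambda^2$ of the elapsed time. The best choice, $\lambda=2$, gives $\frac14\cR^\infty\subseteq\cR^\circ$.

A better scheme superimposes layers $U_1,\dots,U_L$ and gives layer $j$ a \emph{speed} $v_j$. At time $t$, this layer describes the message bits near position $v_jt$. Slower layers serve as cloud centers for faster ones. A short stretch of $k$ bits near position $x$ then occupies layer $j$ for $k/v_j$ channel uses, around time $x/v_j$. This is early enough for receiver $s$ exactly when $v_j\ge R_s$. The receiver decodes the message in order, so when it turns to this stretch it already knows what the slower layers carried during those channel uses. This suggests the following bound, proved in Section~\ref{sec:ach}. We write $U_{j+1}^L=(U_{j+1},\dots,U_L)$.

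\begin{lemma}[Moving layers]\label{lem:layers}
Let $U_1,\dots,U_L$ be finite random variables, let $X$ be a function of $U_1$, and let $v_1\ge\dots\ge v_L>0$. Put $I_{s,j}=I(U_j;Y_s|U_{j+1}^L)$. A positive vector $\bR$ is in $\cR^\circ$ if
\begin{align}\label{eq:layers}
\sum_{j:\,v_j\ge R_s}\frac{I_{s,j}}{v_j}\ge1\qquad\text{for all }s.
\end{align}
The same holds if $U_1$ determines a block $X^m$ of inputs and $I_{s,j}=\frac1mI(U_j;Y_s^m|U_{j+1}^L)$.
\end{lemma}

\subsection{The cost of an unknown horizon}
\begin{theorem}\label{th:price}
For every finite family,
\begin{align*}
\tfrac1e\,\cR^\infty\subseteq\cR^\circ\subseteq\cR^\infty,\qquad\text{and hence}\qquad \tfrac1e\,\CR^\infty\le\CR^\circ\le\CR^\infty.
\end{align*}
For $K=2$, the factor $1/e$ can be replaced by $3/4$. Both constants are optimal: for each $K$ there is a family of $K$ deterministic channels with
\begin{align}\label{eq:sharp}
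\CR=\CR^\infty=1,\qquad\CR^\circ\le\frac1e+\frac{\pi^2}{6\sigma_K},
\end{align}
and for $K=2$ this family has $\CR^\circ=3/4$.
\end{theorem}
The conversion treats the fixed-blocklength code as a black box, so it needs no description of $\cR^\infty$.

\subsection{The horizon-free rate region}
A family is \emph{degraded} if, for each $s<K$, the channel $W_{s+1}$ is the concatenation of $W_s$ with some channel.

\begin{theorem}[Degraded families]\label{th:deg}
For a degraded family, a vector with $R_1\ge\dots\ge R_K>0$ is in $\cR^\circ$ if and only if there are $U_1=X,U_2,\dots,U_K$ such that
\begin{align}\label{eq:deg}
\sum_{j=1}^s\frac{I(U_j;Y_s|U_{j+1}^K)}{R_j}\ge1,\qquad s=1,\dots,K.
\end{align}
Alphabets of size $|\cX|+K$ suffice. An arbitrary positive vector is in $\cR^\circ$ if and only if the vector with entries $\max_{j\ge s}R_j$ is. In particular,
\begin{align}\label{eq:cr}
\CR^\circ=\max_{p(x,u_2,\dots,u_K)}\ \min_s\ \sum_{j=1}^s\frac{I(U_j;Y_s|U_{j+1}^K)}{C_j}.
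\end{align}
\end{theorem}
Thus one layer per channel suffices, moving at the rate of that channel. Without degradedness, \eqref{eq:deg} is no longer necessary, as Section~\ref{sec:ex} shows. For two channels we can still determine the region.

\begin{theorem}[Two arbitrary channels]\label{th:two}
Let $K=2$, $R_1\ge R_2>0$ and $\beta=R_2/R_1$. Then $\bR\in\cR^\circ$ if and only if some $p(u,x)$ with $|\mathcal U|\le|\cX|+2$ satisfies
\begin{align}
R_1&\le I(X;Y_1),\label{eq:a}\\
R_2&\le I(U;Y_2)+\beta I(X;Y_2|U),\label{eq:b}\\
R_1&\le I(U;Y_2)+\beta I(X;Y_2|U)+(1-\beta)I(X;Y_1|U).\label{eq:c}
\end{align}
The case $R_2\ge R_1$ follows by exchanging the channels.
\end{theorem}
With $\beta$ replaced by $0$, these are the K\"orner--Marton inequalities for $\cR^\infty$ \cite{KM,EK}. The horizon-free region is obtained by requiring their auxiliary variable to reveal $X$ outright with probability $R_2/R_1$. In the proofs we combine \eqref{eq:b} and \eqref{eq:c} into the equivalent inequality
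\begin{align}\label{eq:bc}
R_2\le I(X;Y_2)-(1-\beta)\big(I(X;Y_2|U)+\gamma\big),\qquad\gamma=\max\{0,\,R_1-I(X;Y_1|U)\}.
\end{align}
To see the equivalence, subtract $(1-\beta)R_1$ from both sides of \eqref{eq:c}.

\subsection{Connecting the three models}
\begin{corollary}\label{cor:free}
For a degraded pair with $C_1>C_2$, we have $\cR^\circ=\cR^\infty$ if and only if both of the following hold:
\begin{enumerate}
\item the channels share a capacity-achieving input distribution;
\item time sharing is optimal at fixed blocklength, that is, $(R_1-R_2)/C_1+R_2/C_2\le1$ throughout $\cR^\infty$.
\end{enumerate}
\end{corollary}
So for such a pair, whenever superposition coding improves on time sharing, some rate pairs require knowledge of the blocklength.

\begin{proposition}\label{prop:gamma}
For any family with $C_1\ge\dots\ge C_K$,
\begin{align*}
\CR^\circ\ge\frac{\CR}{\Gamma},\qquad\text{where}\quad\Gamma=1+\sum_{j=2}^K\Big(1-\frac{C_j}{C_{j-1}}\Big)\le1+\ln\frac{C_1}{C_K}.
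\end{align*}
Every family of binary erasure channels has $\CR^\circ=\CR/\Gamma$.
\end{proposition}
The corollary and the lower bound are proved in the Appendix. The erasure case is computed in the next section.

\section{Examples}\label{sec:ex}
In each family below, the uniform input achieves the capacity of every channel. A uniform random code therefore gives $\CR=1$ \cite{SF,LS}.

\noindent{\bf $\bullet$ Nested bit pipes (sharpness in Theorem~\ref{th:price}):}
Let $X=(Z_1,\dots,Z_K)\in\{0,1\}^K$. For $c=1,\dots,K$, the channel of capacity $c$ outputs $Z^c=(Z_1,\dots,Z_c)$. At blocklength $n$, we send the $i$th group of $n$ message bits on coordinate $i$. Hence $\CR^\infty=1$.

The family is degraded. Take an optimizer of \eqref{eq:cr}, index its layers by capacity through $\tilde U_d=U_{K+1-d}$, and put
\begin{align*}
z_{i,d}=I(\tilde U_d;Z_i|\tilde U^{d-1},Z^{i-1})\ge0.
\end{align*}
The chain rule gives $\sum_dz_{i,d}\le H(Z_i)\le1$, and \eqref{eq:cr} gives
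\begin{align}\label{eq:pipes}
\CR^\circ\le\sum_{i\le c}\sum_{d\ge c}\frac{z_{i,d}}d,\qquad c=1,\dots,K.
\end{align}
For $i\le d$, the inequality $(\ln u)/u\le1/e$ implies
\begin{align*}
\frac1d\sum_{c=i}^d\frac1c\le\frac1d\Big(\frac1i+\ln\frac di\Big)\le\frac1{i^2}+\frac1{ei}.
\end{align*}
Multiplying \eqref{eq:pipes} by $1/c$ and summing over $c$ therefore yields $\sigma_K\CR^\circ\le\pi^2/6+\sigma_K/e$, which is \eqref{eq:sharp}. For $K=2$, adding the two inequalities in \eqref{eq:pipes} gives $2\,\CR^\circ\le z_{1,1}+z_{1,2}+z_{2,2}/2\le3/2$.

\noindent{\bf $\bullet$ Erasure channels (sharpness in Proposition~\ref{prop:gamma}):}
For binary erasure channels, $I(U_j;Y_s|U_{j+1}^K)=C_sz_j$, where $z_j=I(U_j;X|U_{j+1}^K)$ and $\sum_jz_j\le1$. An optimizer of \eqref{eq:cr} thus satisfies $\sum_{j\le s}z_j/C_j\ge\CR^\circ/C_s$ for each $s$. Multiply by $C_s-C_{s+1}$, with $C_{K+1}=0$, and sum over $s$. The result is $1\ge\sum_jz_j\ge\Gamma\,\CR^\circ$.

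\noindent{\bf $\bullet$ A binary family with three different ratios:}
Let $W_1$ be noiseless and let $W_2$ be the binary symmetric channel of capacity $1/2$, whose crossover probability is $p\approx0.11$. Let $h$ be the binary entropy function and $q*p=q(1-p)+p(1-q)$. Mrs.\ Gerber's lemma \cite{WZ} states that $H(X|U)=h(q)$ implies $H(Y_2|U)\ge h(q*p)$. Equality holds when $X$ is a uniform bit $U$ flipped with probability $q$. From \eqref{eq:cr} and the K\"orner--Marton region we obtain
\begin{align*}
\CR^\circ&=\max_q\min\{h(q),\ \tfrac32-h(q*p)\}\approx0.685,\\
\CR^\infty&=\max_q\min\{1-h(q*p)+h(q),\ 2-2h(q*p)\}\approx0.717,
\end{align*}
while $\CR=1$. The lower bound of Proposition~\ref{prop:gamma} is $2/3$.

\noindent{\bf $\bullet$ A pair that is not degraded:}
Keep $W_2$ and let $W_1$ be the binary erasure channel of capacity $0.55$. Take $U$ and $X$ as in the equality case above. As $q\to1/2$, the ratio $I(U;Y_2)/I(U;Y_1)$ tends to $(1-2p)^2/0.55>1$. So for some $q$ we have $I(U;Y_2)+I(X;Y_1|U)>C_1$, and Theorem~\ref{th:two} gives $(C_1,R_2)\in\cR^\circ$ for small $R_2>0$. This pair of rates violates \eqref{eq:deg}. Its first inequality forces $X$ to be uniform and independent of $U_2$, and its second sum is then $C_2/C_1<1$.

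\section{Proofs of Theorems~\ref{th:price}--\ref{th:two}: Achievability}\label{sec:ach}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:layers}]
The block version follows by applying the case $m=1$ to the channels $W_s^m$, with speeds $mv_j$ and rates $mR_s$. So let $m=1$. By the chain rule we may merge layers of equal speed and assume $v_1>\dots>v_L$. Fix $\theta\in(0,1)$, and fix $\lambda>1$ so close to $1$ that the integers $d_j=\lfloor\log_\lambda v_j\rfloor$ are distinct. Let $j_s$ be the largest $j$ with $v_j\ge R_s$. Implied constants may depend on all of these parameters.

\textbf{Encoding:}
Cut the message into consecutive chunks $M_1,M_2,\dots$, where $M_i$ has $\lceil\theta\lambda^i\rceil$ bits. Let $M_i$ be constant for $i\le0$. Block $b\ge1$ of the codeword consists of a preamble and a body.

The body has length $\lceil\lambda^b\rceil$, and its layer $j$ carries $M_{b+d_j}$. Its codebook is generated in the order $j=L,\dots,1$. For each value $(m_L,\dots,m_j)$ of $(M_{b+d_L},\dots,M_{b+d_j})$, draw a word $\mathbf u_j(m_L,\dots,m_j)$ letter by letter from $p(u_j|u_{j+1}^L)$, given the words $\mathbf u_{j+1}(m_L,\dots,m_{j+1}),\dots,\mathbf u_L(m_L)$. The selected word of layer $1$ determines the channel inputs. Different bodies have independent codebooks.

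The preamble identifies the channel and keeps early errors from propagating forever. It first repeats every input letter $\lceil\lambda^{b/4}\rceil$ times. Then, for each $s$, it sends every bit of $M_1,\dots,M_{\lfloor b/2\rfloor}$ by $\lceil\lambda^{b/4}\rceil$ repetitions of one of two letters whose output laws under $W_s$ differ. Its length is $O(\lambda^{3b/4})$.

\textbf{Decoding:}
Suppose that exactly $b$ blocks are complete, with $b$ large. The decoder estimates $s$ and $M_1,\dots,M_{\lfloor b/2\rfloor}$ from the empirical output distributions in preamble $b$. It then decodes $M_i$ for $i=\lfloor b/2\rfloor+1,\dots,b+d_{j_s}$ in order.

For $M_i$ it uses the bodies $i-d_j$ with $j\le j_s$. These are distinct and have been received. In body $i-d_j$, layer $j$ carries $M_i$, and the layers $j+1,\dots,L$ carry earlier chunks, whose words are known. The score of a candidate value of $M_i$ is the sum of
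\begin{align*}
\log\frac{p_s(y|u_j,u_{j+1}^L)}{p_s(y|u_{j+1}^L)}
\end{align*}
over $j\le j_s$ and over the letters of body $i-d_j$. Here $u_j$ is read from the candidate's word and $p_s$ is the law of $(U_1^L,Y_s)$. The decoder selects the unique candidate with score above $(1+\theta)\lambda^i/2$, and an arbitrary one if there is no unique such candidate.

\textbf{Analysis:}
By Hoeffding's inequality, the preamble fails with probability $O(\lambda^{b/2}\exp(-\kappa\lambda^{b/4}))$ for some $\kappa>0$. By considering the first error, it then suffices to analyze the test for $M_i$ when it is supplied with the true $s$ and the true earlier chunks.

Over the random codebook, the score of the true value is a sum of $O(\lambda^i)$ independent bounded terms. Its mean is
\begin{align*}
\sum_{j\le j_s}\lceil\lambda^{i-d_j}\rceil I_{s,j}\ge\lambda^i\sum_{j\le j_s}\frac{I_{s,j}}{v_j}\ge\lambda^i.
\end{align*}
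By Chebyshev's inequality it misses the threshold with probability $O(\lambda^{-i})$. Given the slower layers and the outputs, the words of a wrong candidate are still drawn from $p(u_j|u_{j+1}^L)$, so $\E\,2^{\text{score}}=1$. By Markov's inequality, some wrong candidate passes with probability at most $2^{\lceil\theta\lambda^i\rceil-(1+\theta)\lambda^i/2}$.

Summing over $i>b/2$, the expected error probability after block $b$ is $O(\lambda^{-b/2})$. This is summable over $b$ and $s$. Hence there is one realization of all the codebooks whose error probabilities are summable, and in particular tend to zero.

At a time $n$ with exactly $b$ complete blocks, $n\le(1+o(1))\lambda^{b+2}/(\lambda-1)$. The number of decoded bits is $(1+o(1))\theta\lambda^{b+d_{j_s}+1}/(\lambda-1)$. Since $\lambda^{d_{j_s}}>R_s/\lambda$, the code achieves $\theta\lambda^{-2}\bR$. Letting $\theta,\lambda\to1$ completes the proof.
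\end{IEEEproof}

The direct part of Theorem~\ref{th:deg} is Lemma~\ref{lem:layers} with $v_j=R_j$. The other two theorems use the block version.

\begin{IEEEproof}[Proof of the inclusions in Theorem~\ref{th:price}]
Let $\bR$ be achieved by fixed-blocklength codes, and consider the code of length $m$. Let $v_1>\dots>v_L$ be the distinct values among the numbers $R_s$ and $R_s/e$. Put $U_1=X^m$. For $j\ge2$, let $U_j$ consist of the bits $B_i$ with $v_jm<i\le v_{j-1}m$.

If $v_j<R_s$, then $v_{j-1}\le R_s$, so receiver $s$ decodes $U_j$. As $U_j$ is independent of $U_{j+1}^L$, Fano's inequality gives $I_{s,j}\ge v_{j-1}-v_j-o(1)$ as $m\to\infty$. Moreover,
\begin{align*}
\sum_{j:\,R_s/e\le v_j<R_s}\frac{v_{j-1}-v_j}{v_j}>\int_{R_s/e}^{R_s}\frac{dv}v=1.
\end{align*}
For large $m$, condition \eqref{eq:layers} therefore holds for the vector $\bR/e$.

For $K=2$, let $R_1\ge R_2$, $\beta=R_2/R_1$ and $a=(1-\beta)R_2$. Take $U_1=X^m$ and $U_2=B^{am}$. Fano's inequality gives $I_{s,1}\ge R_s-a-o(1)$ and $I_{2,2}\ge a-o(1)$. Since
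\begin{align*}
\frac{R_1-a}{R_1}=\frac{R_2-a}{R_1}+\frac a{R_2}=1-\beta+\beta^2\ge\frac34,
\end{align*}
Lemma~\ref{lem:layers} with $v_j=\alpha R_j$ gives $\alpha\bR\in\cR^\circ$ for every $\alpha<3/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{th:two}]
Assume \eqref{eq:a} and \eqref{eq:bc}. If $I(X;Y_2)\ge R_1$, a single layer of speed $R_1$ suffices. Otherwise \eqref{eq:bc} forces $\beta<1$ and
\begin{align*}
(1-\beta)\big(I(X;Y_2|U)+\gamma\big)\le I(X;Y_2)-\beta R_1<(1-\beta)I(X;Y_2).
\end{align*}
Hence $\gamma<I(U;Y_2)$. Also $\gamma\le I(U;Y_1)$, by \eqref{eq:a}.

We move part of the cloud index, of rate about $\gamma$, into the fast layer. Fix $\theta\in(0,1)$. Let $N_0$ and $N_1$ be independent uniform strings of $\lfloor\theta m(I(U;Y_2)-\gamma)\rfloor$ and $\lfloor\theta m\gamma\rfloor$ bits. Let $\mathcal C$ be an independent random codebook of words $U^m(n_0,n_1)$ with i.i.d.\ letters drawn from $p(u)$. Generate $X^m$ by passing $U^m(N_0,N_1)$ through the memoryless channel $p(x|u)$. Put $U_1=X^m$ and $U_2=(\mathcal C,N_0)$.

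By the random coding theorem, $(N_0,N_1)$ is decodable from $(\mathcal C,Y_2^m)$ and $N_1$ is decodable from $(\mathcal C,N_0,Y_1^m)$, with vanishing error. Furthermore,
\begin{align*}
I(X^m;Y_s^m|\mathcal C,N_0)=I(N_1;Y_s^m|\mathcal C,N_0)+mI(X;Y_s|U).
\end{align*}
Thus $I_{s,1}\ge\theta(\gamma+I(X;Y_s|U))-o(1)$ and $I_{2,2}\ge\theta(I(U;Y_2)-\gamma)-o(1)$. The definition of $\gamma$ and \eqref{eq:bc} give, respectively,
\begin{align*}
\frac{\gamma+I(X;Y_1|U)}{R_1}\ge1,\qquad\frac{\gamma+I(X;Y_2|U)}{R_1}+\frac{I(U;Y_2)-\gamma}{R_2}\ge1.
\end{align*}
For large $m$, Lemma~\ref{lem:layers} with $v_j=\theta^2R_j$ shows that $\theta^2\bR\in\cR^\circ$. Now let $\theta\to1$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th:deg} and~\ref{th:two}: Converse}
Fano's inequality at a single time holds equally for fixed-blocklength codes, so it cannot separate $\cR^\circ$ from $\cR^\infty$. We therefore average it over all time scales.

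Let $\bR\in\cR^\circ$, fix $\theta\in(0,1)$ and put $\rho_s=\theta R_s$. Choose a code achieving $\sqrt\theta\,\bR$, and choose $r_s\in(\rho_s,\sqrt\theta R_s)$. Fano's inequality gives
\begin{align}\label{eq:fano}
H\big(B^x\,\big|\,Y_s^{\lfloor x/r_s\rfloor}\big)=o(x)\qquad\text{as }x\to\infty.
\end{align}
This is the only property of the decoders that we use. Define
\begin{align*}
a_{s,t}(x)=I(X_t;Y_{s,t}|B^x,Y_s^{t-1})=H(Y_{s,t}|B^x,Y_s^{t-1})-H(Y_{s,t}|X_t).
\end{align*}
This quantity lies in $[0,\log|\cX|]$. The second expression shows that it can only decrease under further conditioning on message bits or on outputs at other times. In particular it is nonincreasing in $x$. By the chain rule, for $x'\le x$,
\begin{align}\label{eq:chain}
I(B^x;Y_s^n|B^{x'})=\sum_{t\le n}\big[a_{s,t}(x')-a_{s,t}(x)\big].
\end{align}
Let $Q$ be an independent random time with $\Pr(Q=t)=1/(t\sigma_N)$ for $1\le t\le N$. Put
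\begin{align*}
X=X_Q,\qquad Y_s=Y_{s,Q},\qquad A_s(v)=\E\,a_{s,Q}(vQ).
\end{align*}
The function $A_s$ is nonnegative and nonincreasing, and $A_s(v)\le I(X;Y_s)$. Below, $o(1)$ refers to $N\to\infty$.

\begin{lemma}[Fano's inequality across scales]\label{lem:scales}
For every $s$,
\begin{align*}
\frac{A_s(\rho_s)}{\rho_s}-\int_{\rho_s}^\infty\frac{A_s(v)}{v^2}\,dv\ge1-o(1).
\end{align*}
\end{lemma}
\begin{IEEEproof}
We omit $s$ and put $\eta=\rho/r<1$. By \eqref{eq:fano} and \eqref{eq:chain},
\begin{align*}
(1-\eta)x-o(x)\le\sum_{t\le x/r}\big[a_t(\eta x)-a_t(x)\big].
\end{align*}
Integrate against $dx/(\sigma_Nx^2)$ over $[r,rN]$. The left side becomes $1-\eta-o(1)$. On the right, term $t\le N$ appears for $x\in[rt,rN]$. It is nonnegative, so we may extend its range to $[rt,\infty)$. Substituting $x=vt$ gives
\begin{align*}
1-\eta-o(1)\le\int_r^\infty\frac{A(\eta v)-A(v)}{v^2}\,dv.
\end{align*}
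Let $G(v)=A(\rho)-A(v)$, which is nonnegative for $v\ge\rho$. The last integral equals
\begin{align*}
\int_r^\infty\frac{G(v)}{v^2}\,dv-\eta\int_\rho^\infty\frac{G(v)}{v^2}\,dv\le(1-\eta)\int_\rho^\infty\frac{G(v)}{v^2}\,dv.
\end{align*}
Dividing by $1-\eta$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Converse for Theorem~\ref{th:deg}]
By data processing, \eqref{eq:fano} for a channel implies the same statement for every better channel. We may therefore replace $R_s$ by $\max_{j\ge s}R_j$, and likewise $\rho_s$ and $r_s$. Together with the direct part, this also settles the claim about arbitrary vectors.

Couple the outputs so that $Y_{s+1,t}$ is generated from $Y_{s,t}$ with independent noise. Put $U_1=X$ and
\begin{align*}
U_{j+1}=\big(Q,\ B^{\rho_jQ},\ Y_j^{Q-1},\dots,Y_K^{Q-1}\big),\qquad1\le j<K.
\end{align*}
Informally, $U_{j+1}$ is what receiver $j$ knows at time $Q$. It determines $U_{j+2},\dots,U_K$. Let $g_{s,j}=I(X;Y_s|U_{j+1}^K)$ for $0\le j\le K$. Then $g_{s,0}=0$ and $I(U_j;Y_s|U_{j+1}^K)=g_{s,j}-g_{s,j-1}$. We claim that
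\begin{align}\label{eq:g}
g_{s,s}\ge A_s(\rho_s),\qquad g_{s,j}\le A_s(\rho_j)\quad(1\le j<s).
\end{align}
For $s<K$ the first relation is an equality, since the past outputs of the worse channels are generated from $Y_s^{Q-1}$ with independent noise. For $s=K$ it reads $I(X;Y_K)\ge A_K(\rho_K)$. The second relation holds because $U_{j+1}$ contains $(Q,B^{\rho_jQ},Y_s^{Q-1})$. Now
\begin{align*}
\sum_{j=1}^s\frac{I(U_j;Y_s|U_{j+1}^K)}{\rho_j}
&\stackrel{(a)}=\frac{g_{s,s}}{\rho_s}-\sum_{j=1}^{s-1}\Big(\frac1{\rho_{j+1}}-\frac1{\rho_j}\Big)g_{s,j}\\
&\stackrel{(b)}\ge\frac{A_s(\rho_s)}{\rho_s}-\int_{\rho_s}^{\rho_1}\frac{A_s(v)}{v^2}\,dv\\
&\stackrel{(c)}\ge1-o(1),
\end{align*}
where $(a)$ is summation by parts, $(b)$ uses \eqref{eq:g} and the monotonicity of $A_s$, and $(c)$ is Lemma~\ref{lem:scales}.

It remains to bound the alphabets. Proceed in the order $j=K,\dots,2$. For each value $u_{j+1}^K$, keep $p(u_1^{j-1}|u_j^K)$ fixed and vary $p(u_j|u_{j+1}^K)$. The terms $g_{s,i}$ with $i<j$ are affine in this distribution, and the others depend only on $p(x,u_{j+1}^K)$. By Carath\'eodory's theorem, $|\cX|+K$ atoms suffice to preserve $p(x|u_{j+1}^K)$ and all $K$ sums. The atoms may be relabeled separately for each $u_{j+1}^K$. The distributions now lie in a fixed compact set. Letting $N\to\infty$ and then $\theta\to1$ gives \eqref{eq:deg}.
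\end{IEEEproof}

Without degradedness, the past outputs of the two receivers cannot be compared in this way. We compare instead their outputs between the two deadlines of a given message position.

\begin{IEEEproof}[Converse for Theorem~\ref{th:two}]
Lemma~\ref{lem:scales} gives
\begin{align}\label{eq:single}
\rho_s-o(1)\le A_s(\rho_s)\le I(X;Y_s).
\end{align}
If $\beta=1$, passing to the limit proves the claim with constant $U$. So let $\beta<1$, and put $\Delta=1/\rho_2-1/\rho_1=(1-\beta)/\rho_2$. Take the two outputs to be conditionally independent given the input. For $x>0$, define
\begin{align*}
J_x=\{t:\ x/\rho_1<t\le x/\rho_2\},\qquad F_s(x)=I(X_{J_x};Y_{s,J_x}|B^x).
\end{align*}

\textbf{A common auxiliary variable:}
For $t\in J_x$, let $Y_1^-$ be the outputs of $W_1$ at the times in $J_x$ before $t$. Let $Y_2^+$ be the outputs of $W_2$ at the times in $J_x$ after $t$. Put $U_{x,t}=(B^x,Y_1^-,Y_2^+)$. Csisz\'ar's sum identity \cite{CK,EK} states that
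\begin{align*}
\sum_{t\in J_x}I(Y_2^+;Y_{1,t}|B^x,Y_1^-)=\sum_{t\in J_x}I(Y_1^-;Y_{2,t}|B^x,Y_2^+).
\end{align*}
Denote this common value by $\psi(x)\ge0$. Expanding $F_1$ forward in time and $F_2$ backward gives
\begin{align}\label{eq:expand}
F_1(x)=\sum_{t\in J_x}I(X_t;Y_{1,t}|B^x,Y_1^-),\qquad F_2(x)=\sum_{t\in J_x}I(X_t;Y_{2,t}|B^x,Y_2^+).
\end{align}
Since there is no feedback, $U_{x,t}-X_t-Y_{s,t}$ is a Markov chain. It follows that
\begin{align}\label{eq:F}
F_s(x)=\psi(x)+\sum_{t\in J_x}I(X_t;Y_{s,t}|U_{x,t}),\qquad s=1,2.
\end{align}

\textbf{Averaging:}
Write $\langle f\rangle=\sigma_N^{-1}\int_{\rho_2}^{\rho_2N}f(x)x^{-2}dx$. Given $Q=t$, let $\xi$ have density $t/(\Delta x^2)$ on $[\rho_2t,\rho_1t)$, independently of the message and the noise. For bounded $f$,
\begin{align}\label{eq:avg}
\Big\langle\sum_{t\in J_x}f(x,t)\Big\rangle=\frac1{\sigma_N}\sum_{t\le N}\int_{\rho_2t}^{\min\{\rho_1t,\rho_2N\}}\frac{f(x,t)}{x^2}\,dx=\Delta\,\E f(\xi,Q)+o(1).
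\end{align}
Indeed, the upper limit differs from $\rho_1t$ only for $t>\beta N$, and $\Pr(Q>\beta N)=o(1)$.

Let $U=(Q,\lfloor\xi\rfloor,J_\xi,U_{\xi,Q})$. It takes finitely many values and satisfies $U-X-Y_s$. With $\gamma'=\langle\psi\rangle/\Delta\ge0$, equations \eqref{eq:F} and \eqref{eq:avg} give
\begin{align}\label{eq:Favg}
\langle F_s\rangle=\Delta\big(I(X;Y_s|U)+\gamma'\big)+o(1).
\end{align}

\textbf{The fast receiver:}
For $t\in J_x$ we have $x<\rho_1t$. Adding conditioning in \eqref{eq:expand} thus gives $F_1(x)\ge\sum_{t\in J_x}a_{1,t}(\rho_1t)$. By \eqref{eq:avg}, \eqref{eq:Favg} and \eqref{eq:single},
\begin{align}\label{eq:fast}
I(X;Y_1|U)+\gamma'\ge A_1(\rho_1)-o(1)\ge\rho_1-o(1).
\end{align}

\textbf{The slow receiver:}
With $n=\lfloor x/\rho_2\rfloor$, equation \eqref{eq:fano} gives
\begin{align*}
x-o(x)\le I(B^x;Y_2^n)=I(X^n;Y_2^n)-I(X^n;Y_2^n|B^x)\le\sum_{t\le x/\rho_2}I(X_t;Y_{2,t})-F_2(x).
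\end{align*}
Apply $\langle\cdot\rangle$. Term $t$ of the sum receives weight at most $1/(\rho_2t\sigma_N)$. The sum therefore contributes at most $I(X;Y_2|Q)/\rho_2\le I(X;Y_2)/\rho_2$. Multiplying by $\rho_2$ and using \eqref{eq:Favg}, we get
\begin{align}\label{eq:slow}
\rho_2-o(1)\le I(X;Y_2)-(1-\beta)\big(I(X;Y_2|U)+\gamma'\big).
\end{align}

By \eqref{eq:fast}, $\gamma'\ge\max\{0,\rho_1-I(X;Y_1|U)\}-o(1)$. Hence \eqref{eq:single} and \eqref{eq:slow} give \eqref{eq:a} and \eqref{eq:bc} for $(\rho_1,\rho_2)$, up to $o(1)$. By Carath\'eodory's theorem, $|\cX|+2$ values of $U$ suffice to preserve $p(x)$, $I(X;Y_1|U)$ and $I(X;Y_2|U)$. By compactness we may let $N\to\infty$ and then $\theta\to1$.
\end{IEEEproof}

\section{Conclusions}
For a finite family of memoryless channels without feedback, one code can serve all message lengths and all blocklengths. Relative to a known blocklength, the worst-case cost is exactly a factor $e$. We determined the rate region for degraded families and for arbitrary pairs. The region for three or more arbitrary channels is left open, as is the cost of knowing the horizon only up to a bounded factor.

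\appendix
Both proofs below use the following way of running the successive phases of a fixed-message-length code side by side. Let $I_s(p)$ be the mutual information across $W_s$ under input distribution $p$.

\begin{lemma}\label{lem:phases}
Suppose that $0=T_0<T_1\le\dots\le T_K$ and that $p_1,\dots,p_K$ satisfy
\begin{align}\label{eq:phases}
\sum_{j\le s}(T_j-T_{j-1})I_s(p_j)\ge1\qquad\text{for all }s.
\end{align}
Then every vector with $R_1\ge\dots\ge R_K>0$ and $\sum_jR_j(T_j-T_{j-1})\le1$ is in $\cR^\circ$.
\end{lemma}
\begin{IEEEproof}
Choose $Z\in\{1,\dots,K\}$ with $\Pr(Z=j)\ge R_j(T_j-T_{j-1})$, and let $X\sim p_j$ given $Z=j$. Put $U_1=X$. For $j\ge2$, put $U_j=(Z,X)$ if $Z=j$ and $U_j=Z$ otherwise. Then $I_{s,j}\ge\Pr(Z=j)I_s(p_j)$. With $v_j=R_j$, condition \eqref{eq:layers} follows from \eqref{eq:phases}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:gamma}}
\begin{IEEEproof}
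Let $0<\alpha<\CR$ and $T_j=1/(\alpha C_j)$. Consider fixed-message-length codes with rates $\alpha C_j$. Let $p_j$ be the limit, along a common subsequence of $k$, of the average input distribution over the times in $(kT_{j-1},kT_j]$. If $T_j=T_{j-1}$, choose $p_j$ arbitrarily. Fano's inequality gives $k-o(k)\le\sum_{t\le kT_s}I(X_t;Y_{s,t})$. Concavity of $I_s$ then gives \eqref{eq:phases}, as in \cite{SF,LS}.

For $R_j=\alpha C_j/\Gamma$ we have $\sum_jR_j(T_j-T_{j-1})=1$, so $\CR^\circ\ge\alpha/\Gamma$ by Lemma~\ref{lem:phases}. The bound on $\Gamma$ follows from $1-u\le\ln(1/u)$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:free}}
\begin{IEEEproof}
Let $\phi(\bR)=R_1/C_1+R_2(1/C_2-1/C_1)$, which is increasing in both coordinates. The second condition says that $\phi\le1$ on $\cR^\infty$.

Suppose both conditions hold. Apply Lemma~\ref{lem:phases} with $T_j=1/C_j$ and with $p_1=p_2$ the common optimal input. It shows that $\cR^\circ$ contains every pair with $R_1\ge R_2>0$ and $\phi\le1$. The remaining points of $\cR^\infty$ have $R_1<R_2\le C_2$, and are dominated by $(C_2,C_2)\in\cR^\circ$.

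Conversely, suppose $\cR^\circ=\cR^\infty$. By the degraded broadcast channel theorem \cite{Bergmans,Gallager}, the closure of $\cR^\infty$ consists of the nonnegative pairs dominated by
\begin{align*}
\mathbf P=\big(I(U;Y_2)+I(X;Y_1|U),\ I(U;Y_2)\big)
\end{align*}
for some $p(u,x)$. (The decoder can learn $s$ from a training sequence of negligible length.) Let $\mu\ge1$ be the maximum of $\phi$ on this closure. For $\bR\in\cR^\circ$ with $R_1>R_2$, inequalities \eqref{eq:b} and \eqref{eq:c} say that $\bR\le\beta\,(I(X;Y_2),I(X;Y_2))+(1-\beta)\mathbf P$. Hence
\begin{align}\label{eq:phi}
\phi(\bR)\le\beta\,\frac{I(X;Y_2)}{C_2}+(1-\beta)\mu.
\end{align}
Points with $R_2=0$ or $R_1\le R_2$ have $\phi\le1$. If $\mu>1$, a maximizer therefore has $R_1>R_2>0$ and lies in $\cR^\infty=\cR^\circ$. Then \eqref{eq:phi} gives $\mu\le\beta+(1-\beta)\mu<\mu$, a contradiction. So $\mu=1$, which is the second condition.

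By time sharing, the open segment between $(C_1,0)$ and $(C_2,C_2)$ lies in $\cR^\infty$, and $\phi=1$ on it. For each of its points, \eqref{eq:phi} and \eqref{eq:a} give an input distribution with $I(X;Y_2)=C_2$ and $I(X;Y_1)\ge R_1$. Letting $R_1\to C_1$ and using compactness gives the first condition.
\end{IEEEproof}

\end{document}
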